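\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Monotone Boolean Functions, Fourier Degree and MaxCon:\\ How Much of the Spectrum Is Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suter et al.\ approach the Maximum Consensus problem (MaxCon) through influences, the degree one Fourier coefficients of the infeasibility function. For linear regression with $p$ parameters, the coefficients of degree at most $p+1$ determine this function. We show that, for the uniform measure, those of degree at most $p$ do not even determine the size of the optimum. For fixed $p$ and $N$ points they leave a worst-case uncertainty of $\Theta(\log N)$, already for line fitting in general position. Influences and the mean leave $(p-o(1))\log_2N$ when general position is not imposed, which is asymptotically what the mean leaves by itself.

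For every bias $q$ we find the least degree at which exact coefficients determine the size of the optimum. It is $p+1$, $p$ or $0$, according as $1/(1-q)$ is an algebraic integer, another algebraic number, or transcendental. At the proposed sampling bias $q=(p+3)/N$, coefficients of degree at most $p$ known to any fixed polynomial accuracy leave an uncertainty of $\Omega(N)$.
\end{abstract}

\tableofcontents

\section{Introduction}

The Maximum Consensus criterion (MaxCon) asks for the largest subset of the data that one model fits within a given tolerance. Suter, Tennakoon, Zhang, Chin and Bab-Hadiashar \cite{suter} encode an instance as a Monotone Boolean Function $f$, equal to $0$ on the feasible subsets and $1$ on the rest. They prove that, when the data form a single ``ideal'' structure, every outlier has a larger influence than every inlier. Influences are the degree one Fourier coefficients of $f$, so in that case the bottom of the spectrum determines the solution. They also suggest that more of the theory of Boolean functions could be brought to bear.

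Later work developed the resulting algorithm \cite{tennakoon}, extended the comparison of influences to weighted measures \cite{zhang}, and selected inliers by thresholding influences \cite{quantum}. A natural next step is to use the coefficients of pairs of points, of triples, and so on. This paper asks how far up the spectrum one must go once the ideal assumption is dropped.

A small example shows that degree one is not enough. With a single parameter, each data point is an interval of parameter values, and a subset is feasible when its intervals meet. Call a long interval containing $m$ disjoint short ones an $m$-star. Form two data sets by placing the following pieces far apart.
\begin{itemize}
\item Four coincident intervals, eighteen $3$-stars and fourteen coincident pairs.
\item Four $7$-stars, six coincident triples and twenty-seven coincident pairs.
\end{itemize}
Both have $104$ points and $184$ feasible subsets. In both, the influences (multiplied by $2^{104}$) are $168$ for four points, $176$ for eighteen and $180$ for the rest. Yet the maximum consensus is $4$ in the first and $3$ in the second.

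In the other direction, with $p$ parameters the minimal infeasible sets have at most $p+1$ points. So $f$ is a polynomial threshold function of degree $p+1$, and the theorem of Chow \cite{chow} and Bruck \cite{bruck} says that its coefficients up to that degree determine it. Diakonikolas and Kane \cite{dk} proved a robust form of that theorem, and Vershynin \cite{vershynin} studied determination by low degrees for random Boolean functions. These results leave open whether the very special functions that come from fitting need degree $p+1$, particularly if one wants only the size of the optimum. We know of no earlier lower bound for this question.

We show that, for the uniform measure, they do need it. There are two sets of points in the plane, with the same abscissae, whose line fitting problems agree in every coefficient of degree at most two and whose optima differ in size by $\Omega(\log N)$. Their optimal consensus sets each hold nearly half the data and are nearly disjoint. The logarithm is the largest order possible. At the bias used in the experiments of \cite{suter}, and at polynomial accuracy, the difference can be linear in $N$.

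The main construction turns two instances that agree up to degree $d$ into two instances, with one more parameter, that agree up to degree $d+1$. Its algebra, multiplication by a signed factor of total weight zero, is familiar from the theory of null designs \cite{graver}. The work lies in realising it with regression data while keeping the optima apart.

Our results concern the information in the spectrum. They are not lower bounds for algorithms that also inspect the data or go on calling a feasibility oracle, as the iterative algorithms of \cite{suter,tennakoon} do.

\section{Outline}

Section \ref{sec:upper} translates Fourier coefficients into weighted counts of feasible sets, and proves the upper bounds using the notion of a basis.

Section \ref{sec:pairs} builds the examples. We begin with one parameter (section \ref{sec:one}), add parameters one at a time (section \ref{sec:lift}), and move the data into general position (section \ref{sec:gp}). Section \ref{sec:poly} handles other biases by building examples from integer polynomials.

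Section \ref{sec:results} contains the four main theorems: the exact degree for every bias, the uncertainty under the uniform measure, the case of line fitting, and the sampling bias $q=(p+3)/N$.

\section{Fourier Coefficients, Feasible Sets and Bases}
\label{sec:upper}

\subsection{Instances and Their Spectra}

An \emph{instance} $X$ with $p$ parameters consists of \emph{rows} $a_i\in\R^p$ and \emph{responses} $y_i\in\R$, indexed by a set $V$ of $N$ points. We scale the tolerance to $1$ and put
\[
P_i=\{\theta\in\R^p:|a_i\cdot\theta-y_i|\le1\},\qquad P_S=\bigcap_{i\in S}P_i .
\]
A set $S\subseteq V$ is \emph{feasible} if $P_S\ne\emptyset$. We write $\Delta$ for the family of feasible sets, $\omega$ for their maximum size, and $f=1-\mathbf 1_\Delta$ for the infeasibility function on $\{0,1\}^V$. Primes refer to a second instance $X'$ on the same index set.

The instance is in \emph{general position} if every set of at most $p$ rows is linearly independent. By Helly's theorem, all minimal infeasible sets then have exactly $p+1$ points, which is the subclass singled out in \cite{suter}. It is a \emph{hyperplane fitting} instance if every row has first coordinate $1$. For $p=2$ this is line fitting with vertical residuals.

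Fix a bias $q\in(0,1)$, and let the bits $x_i$ be independent and equal to $1$ with probability $q$. The Fourier coefficient of $T\subseteq V$, of \emph{degree} $|T|$, is
\[
\hat f_q(T)=\E\Big[f(x)\prod_{i\in T}\frac{x_i-q}{\sqrt{q(1-q)}}\Big]
\]
(see \cite{odonnell}). Two instances \emph{agree to degree $d$} at bias $q$ if $\hat f_q(T)=\hat f'_q(T)$ whenever $|T|\le d$.

\subsection{Counting Feasible Supersets}

Throughout, $z=1/(1-q)$ and $\lambda=z-1=qz$. The uniform measure is $z=2$. Define integer polynomials
\[
Z_T(z)=\sum_{S\in\Delta,\ S\supseteq T}(z-1)^{|S|-|T|},\qquad \delta_T=Z_T-Z'_T .
\]
Thus $Z_T(2)$ counts the feasible supersets of $T$. We write $Z_i$ for $Z_{\{i\}}$. The scaled influence $2^N\hat f_{1/2}(\{i\})$ of \cite{suter} equals $Z_\emptyset(2)-2Z_i(2)$.

\begin{lemma}\label{lem:count}
Two instances agree to degree $d$ at bias $q$ if and only if $\delta_T(z)=0$ for all $|T|\le d$. If $q\le1/5$, then
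$|\hat f_q(T)-\hat f'_q(T)|\le\max_{U\subseteq T}|\delta_U(z)|$.
\end{lemma}

\begin{proof}
The set $S$ has probability $z^{-N}\lambda^{|S|}$, so
\begin{equation}\label{eq:moment}
\E\Big[(1-f)\prod_{i\in U}x_i\Big]=z^{-N}\lambda^{|U|}Z_U(z).
\end{equation}
The monomials and the characters of degree at most $d$ span the same space, which gives the first claim. For the second, expand the character of $T$ into monomials and use $z^{-N}\lambda^{|U|}\le q^{|U|}$. Each of the $2^{|T|}$ terms contributes at most $\lambda^{|T|/2}|\delta_U(z)|$, and $2\sqrt\lambda\le1$.
\end{proof}

\subsection{What the Low Degrees Do Determine}

The following bounds use only that the sets $P_i$ are closed and convex. Part (a) is a direct, quantitative form of the Chow--Bruck theorem in this setting. The bases used in the proof are the standard ones of LP-type problems \cite{msw}, and the extremal choice in part (d) follows Wegner's sweeping argument \cite{wegner}.

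\begin{proposition}\label{prop:upper}
Let $X,X'$ have $N$ points and $p$ parameters.
\begin{enumerate}
\item[(a)] If $f\ne f'$, some coefficient of degree at most $p+1$ differs by at least $(1-q)^N(\sqrt q/2)^{p+1}$.
\item[(b)] If they agree to degree $0$, then $|\omega-\omega'|\le p\log_z(1+qN)$.
\item[(c)] If they agree to degree $0$ and $z$ is transcendental, then $\omega=\omega'$.
\item[(d)] If they agree to degree $p$ and $z$ is not an algebraic integer, then $\omega=\omega'$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Helly's theorem, some $T$ with $|T|\le p+1$ is feasible in exactly one instance. The moment \eqref{eq:moment} for $T$ is at least $q^{|T|}(1-q)^N$ in that instance and is zero in the other. The monomial $\prod_{i\in T}x_i$ is a combination of the characters of subsets of $T$, with positive coefficients of sum $(q+\sqrt{q(1-q)})^{|T|}\le(2\sqrt q)^{|T|}$. The claim follows.

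(b) For feasible $S$, let $m(S)$ be the unique point of least norm in $P_S$. There is a \emph{basis} $B\subseteq S$ with $|B|\le p$ and $m(B)=m(S)$. To see this, apply Helly's theorem to the sets $P_i$, $i\in S$, together with the open ball of radius $\|m(S)\|$ about the origin. Some subfamily of at most $p+1$ sets has empty intersection, and it must include the ball. Its other members form $B$.

Now $B\subseteq S\subseteq\{i:m(B)\in P_i\}$, and the last set has at most $\omega$ points. So the sets with basis $B$ contribute at most $\lambda^{|B|}z^{\omega-|B|}=q^{|B|}z^\omega$ to $Z_\emptyset(z)$. The subsets of one maximum feasible set contribute $z^\omega$. Hence
\[
z^\omega\le Z_\emptyset(z)\le z^\omega\sum_{j\le p}\binom Njq^j\le z^\omega(1+qN)^p .
\]

(c) The integer polynomial $\delta_\emptyset$ vanishes at $z$, so it vanishes identically. The degrees of $Z_\emptyset$ and $Z'_\emptyset$ are $\omega$ and $\omega'$.

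(d) Suppose $\omega>\omega'$. Among the feasible sets of $X$ of size $\omega$, choose $S$ with $\|m(S)\|$ largest, and let $B$ be a basis of $S$. Let $R\supseteq B$ be feasible of size $\omega$. Then $m(R)\in P_B$ has norm at most $\|m(B)\|$, so $m(R)=m(S)$. Thus $R\cup S$ is feasible, and $R=S$. It follows that $Z_B$ is monic of degree $\omega-|B|$. Since $Z'_B$ is zero or has smaller degree, $\delta_B$ is a monic integer polynomial. It cannot vanish at $z$.
\end{proof}

\section{Pairs of Instances with the Same Low-Degree Spectrum}
\label{sec:pairs}

\begin{definition}
A \emph{twin pair} $(X,X')$ consists of two instances with the same rows such that the difference $D=\mathbf 1_\Delta-\mathbf 1_{\Delta'}$ vanishes on every set whose rows do not span $\R^p$. Its \emph{gap} is $\omega-\omega'$.
\end{definition}

Note that $\delta_T=\sum_{S\supseteq T}D(S)\lambda^{|S|-|T|}$ depends only on $D$.

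We may always assume that a pair has a \emph{margin} $\eta>0$, meaning that $\Delta$ and $\Delta'$ are unchanged for all tolerances in $[1-\eta,1+\eta]$. Indeed, the minimax residual of an infeasible set is attained, so it exceeds $1$. It therefore suffices to divide all responses by a number slightly larger than $1$.

\subsection{The One Parameter Case}
\label{sec:one}

For $p=1$, every bounded closed interval of positive length is a possible $P_i$, and its length fixes $|a_i|$. Two families of such intervals form a twin pair if each index has the same length in both. If all lengths are equal, the pair is (after scaling) a hyperplane fitting pair.

We \emph{add} pairs by placing them far apart on the line. This adds their values of $\delta_\emptyset$ and leaves each $\delta_{\{i\}}$ unchanged. We \emph{reverse} a pair by exchanging its two instances. In this subsection $z=2$.

\begin{lemma}\label{lem:stars}
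For every even $k\ge4$ there is a twin pair with one parameter and gap $k-3$ that agrees to degree $1$ at $q=1/2$. It has between $k2^{k-1}$ and $7k2^k$ points.
\end{lemma}

\begin{proof}
For $j\ge3$ and an even number $n$ divisible by $j$, define a pair $G(j,n)$ with $n$ long intervals and $L=n(2^{j-1}-1)$ short ones. In the first instance, the long intervals coincide in groups of $j$, the short ones coincide in groups of two, and different groups are disjoint. The second instance consists of $n$ disjoint $(2^{j-1}-1)$-stars.

In both instances, $Z_i=2^{j-1}$ for a long interval and $Z_i=2$ for a short one. Counting the feasible sets of size at least two gives
\[
\delta_\emptyset=\frac nj(2^j-1-j)+\frac L2-L .
\]
For $G(3,6)$, which has $24$ points, this is $-1$. For $G(k,k)$, which has $k2^{k-1}$ points, it is $-M$, where
\[
0<M=(k-4)2^{k-2}+k/2+1\le k2^{k-2}.
\]
Add $M$ reversed copies of $G(3,6)$ to $G(k,k)$. Then $\delta_\emptyset=0$, $\omega=k$ and $\omega'=3$.
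\end{proof}

The example in the introduction is the case $k=4$. Stars need intervals of different lengths, so line fitting requires another starting point.

\begin{lemma}\label{lem:unit}
For every $b\ge4$ there is a twin pair of intervals of equal length, with gap at least $b-3$, that agrees to degree $1$ at $q=1/2$. It has at least $2^b$ and at most $O(2^{5b})$ points.
\end{lemma}

\begin{proof}
Call the multiset of the numbers $Z_i$ the \emph{profile} of a family. Two families with equal profiles can be labelled so that every $\delta_{\{i\}}$ is zero. All the families below are rescaled to a common interval length, and sums of families are placed far apart. Let $K_m$ consist of $m$ coincident intervals.

\emph{Creating the gap.} Let $W(n,r)$ consist of the intervals $[i,i+r]$, $1\le i\le n$. Its feasible sets are the sets of indices of diameter at most $r$. Sorting them by their largest element gives
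\begin{equation}\label{eq:window}
Z_\emptyset=(n-r+1)2^r\quad(n\ge r),\qquad Z_i=(r+2)2^{r-1}\quad(r<i\le n-r).
\end{equation}
For $n\ge2r$, the other $2r$ values of $Z_i$ do not depend on $n$.

Put $r=2^b-2$ and $k=r+b$, so that $(r+2)2^{r-1}=2^{k-1}$. Then
\[
K_k+W(2r,r)\qquad\text{and}\qquad W(2r+k,r)
\]
have the same profile. Call this pair $H_b$. It has $2r+k\ge2^b$ points, $\omega=r+b$, $\omega'=r+1$, and
\[
\delta_\emptyset=2^k-1-k2^r=-M,\qquad M=(b-2)2^r+1 .
\]
This calculation also holds for $b=2$. So the reverse of $H_2$, which we call $C_0$, has $\delta_\emptyset=\mu_0:=1$ and no feasible set larger than $4$.

\emph{Correcting the mean.} For $j\ge1$ use intervals of length $2$. Let $A_j$ have centres $-2,-1,1,2$ and $j$ centres at $0$. Let $B_j$ have centres $-2,2$ and $j+1$ centres at $0$. Direct counting gives the following table, where the middle columns count the points with the stated value of $Z_i$.
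\[
\begin{array}{lcccc}
\toprule
 & Z_i=2^{j+2} & Z_i=3\cdot2^j & Z_i=2^{j+1} & \text{non-empty feasible sets}\\
\midrule
A_j & j & 2 & 2 & 8\cdot2^j-1\\
B_j & 0 & j+1 & 2 & 6\cdot2^j-1\\
K_{j+3} & j+3 & 0 & 0 & 8\cdot2^j-1\\
K_{j+2} & 0 & 0 & j+2 & 4\cdot2^j-1\\
\bottomrule
\end{array}
\]
With $m=(j+2)(j+3)$, the families
\[
m(j+1)A_j\qquad\text{and}\qquad 2mB_j+j(j+1)(j+2)K_{j+3}+2(j-1)(j+3)K_{j+2}
\]
therefore have the same profile. This pair $C_j$ has $O(j^4)$ points, no feasible set larger than $j+3$, and
\[
\delta_\emptyset=\mu_j:=j(j-1)2^{j+2}+j(j+5).
\]
The sequence $\mu_j$ begins $1,6,46,216$ and satisfies $\mu_j<\mu_{j+1}\le8\mu_j$. Also $M\le\mu_r$. The greedy expansion thus writes $M=\sum_{j=0}^rc_j\mu_j$ with integers $0\le c_j\le7$.

Add $c_j$ copies of each $C_j$ to $H_b$. The result has $\delta_\emptyset=0$, $O(r^5)$ points, $\omega\ge r+b$ and $\omega'\le r+3$.
\end{proof}

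\subsection{One More Parameter Hides One More Degree}
\label{sec:lift}

We introduce a parameter $t$ that interpolates between the two instances of a pair. New data points then force $t$ to be near $0$ or near $1$.

\begin{definition}
A \emph{switch} consists of two non-empty families of intervals, on disjoint index sets $J^+$ and $J^-$. Let $\Delta^\pm$ be their families of feasible sets and $\omega^\pm$ their maximum consensus sizes. For $U\subseteq J^+\cup J^-$ put
\[
E(U)=\mathbf 1_{\Delta^+}(U)-\mathbf 1_{\Delta^-}(U),\qquad e_U=\sum_{U'\supseteq U}E(U')\lambda^{|U'|-|U|}.
\]
\end{definition}

\begin{lemma}[Lifting]\label{lem:lift}
Given a twin pair $(X,X')$ on $V$ with $p$ parameters, and a switch, there is a twin pair on $V\cup J^+\cup J^-$ with $p+1$ parameters and the following properties. Here $S,T\subseteq V$ and $U\subseteq J^+\cup J^-$.
\begin{enumerate}
\item[(a)] If $\emptyset\ne U\in\Delta^+$, then $S\cup U$ is feasible in the first new instance exactly when $S\in\Delta$, and in the second exactly when $S\in\Delta'$. If $\emptyset\ne U\in\Delta^-$, the roles of $\Delta$ and $\Delta'$ are exchanged. If $U\notin\Delta^+\cup\Delta^-$, then $S\cup U$ is infeasible in both.
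\item[(b)] $\delta^{\mathrm{new}}_{T\cup U}=\delta_T\,e_U$. In particular, if the old pair agrees to degree $d$ and $e_\emptyset(z)=0$, the new pair agrees to degree $d+1$.
\item[(c)] If $\omega-\omega'\ge g$, $\omega^+-\omega^-\ge g$ and $\omega^+\ge|V|$, the new gap is at least $g$.
\item[(d)] If the old pair is a hyperplane fitting pair and all intervals of the switch have equal length, the new pair can be taken to be a hyperplane fitting pair.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the old pair have margin $\eta$, and put $v_i=y'_i-y_i$. The new parameter vector is $(\theta,t)$. In both new instances, a point $i\in V$ imposes
\begin{equation}\label{eq:lift}
|a_i\cdot\theta-v_it-y_i|\le1 .
\end{equation}
Choose $0<\rho<1/2$ with $\rho\max_i|v_i|\le\eta/2$, and scale the switch so that all its intervals lie in $[-\rho,\rho]$. Each new point requires $t$ to lie in its interval. In the first instance we translate the intervals of $J^-$ by $1$. In the second we translate those of $J^+$ instead. The two instances have the same rows.

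If $|t|\le\rho$, the constraints \eqref{eq:lift} are those of $X$ with responses moved by at most $\eta/2$, so their family of feasible sets is $\Delta$. If $|t-1|\le\rho$, it is $\Delta'$. This proves (a).

A subset of $V$ imposes the same constraints in both instances, and $E(\emptyset)=0$. Together with (a), this gives
\[
D^{\mathrm{new}}(S\cup U)=D(S)E(U).
\]
If this is non-zero, the old rows of $S$ span $\R^p$ and $U\neq\emptyset$, so the new rows of $S\cup U$ span $\R^{p+1}$. Hence the new pair is a twin pair. Summing over supersets gives the identity in (b). If $|T\cup U|\le d+1$, then $|T|\le d$ or $U=\emptyset$, which gives the rest of (b).

By (a), the first optimum is at least $\omega+\omega^+$ and the second is at most
\[
\max\{|V|,\ \omega'+\omega^+,\ \omega+\omega^-\}.
\]
Since $\omega\ge g$, part (c) follows.

For (d), all the new points have the same row $(0,\dots,0,L)$, and $L\to\infty$ as $\rho\to0$. For each $i\in V$, divide the row and the response in \eqref{eq:lift} by $1-v_i/L$. This amounts to changing the tolerance of $i$ by $|v_i|/L$, which is at most $\eta/2$ for small $\rho$. The argument above is therefore unaffected. Now the vector $(1,0,\dots,0,1/L)$ has inner product $1$ with every row. Take it as the first vector of a new basis of the parameter space.
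\end{proof}

For the uniform measure we use the \emph{window switch} with parameters $r,g\ge1$. Here $J^+$ consists of $r+g+1$ copies of $[0,r]$, and $J^-$ is $W(r+2^{g+1}-1,r)$. All its intervals have equal length. By \eqref{eq:window}, each side has $2^{r+g+1}$ feasible sets, so
\begin{equation}\label{eq:switch}
e_\emptyset(2)=0,\qquad \omega^+=r+g+1,\qquad\omega^-=r+1,\qquad |J^+|+|J^-|=2r+g+2^{g+1}.
\end{equation}

\begin{example}
Lift the pair of the introduction using the window switch with $r=104$ and $g=1$. We obtain two regression problems with two parameters and $317$ points. They have the same uniform Fourier coefficients of degrees $0$, $1$ and $2$. Their optima are $4+106=110$ and $\max\{3+106,\,4+105\}=109$.
\end{example}

\subsection{Moving into General Position}
\label{sec:gp}

The instances built so far contain repeated points and parallel rows. These can be removed without changing $D$ at all.

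\begin{lemma}\label{lem:gp}
Every twin pair can be replaced by a twin pair in general position with the same difference $D$. In each instance, feasible sets stay feasible, and every new feasible set is an old one together with at most $p$ further points. In particular, the gap falls by at most $p$. Hyperplane fitting pairs remain so.
\end{lemma}

\begin{proof}
By the margin, every feasible set has a \emph{strict witness}: a parameter vector at which all its residuals are less than $1$. We treat the points $u$ one at a time. Replace $a_u$ by a nearby vector $\tilde a_u$ lying in no proper subspace spanned by other current rows. For hyperplane fitting we keep its first coordinate equal to $1$. This is possible because a proper subspace meets that affine hyperplane in a nowhere dense subset. We make the change so small that no set of rows loses rank. Consider a set $S$ not containing $u$.

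If the rows of $S$ span $\R^p$, then $P_S$ is compact in both instances. A small enough change does not affect the feasibility of $S\cup\{u\}$: a strict witness persists, and so does a residual exceeding $1$ throughout $P_S$.

If they do not span, some direction is orthogonal to all of them but not to $\tilde a_u$. Moving along it makes the residual of $u$ zero. So $S\cup\{u\}$ is now feasible exactly when $S$ is, and then it has a strict witness. The new value of $D(S\cup\{u\})$ is $D(S)=0$. The old value was also zero. Indeed, either the old rows of $S\cup\{u\}$ did not span, or $a_u$ was outside the span of the rows of $S$ and the same argument applied.

Thus each step preserves $D$, the twin property and strict witnesses, and loses no feasible set. A newly feasible set is obtained from a feasible set by adding one point that raises its rank. By induction, every feasible set $S$ contains an originally feasible $S_0$ with $|S\setminus S_0|\le\operatorname{rank}S\le p$.

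At the end, in any set of at most $p$ rows, each row lies outside the span of those treated before it. This is general position.
\end{proof}

\subsection{Other Biases: Pairs from Polynomials}
\label{sec:poly}

The proof of Proposition \ref{prop:upper}(d) obtains a monic polynomial from two instances with different optima. We now go in the opposite direction.

\begin{definition}
An integer polynomial $Q(\zeta)$ of degree $k$ is \emph{$g$-separated}, for $g\ge1$, if $Q(1)=0$, its leading coefficient is positive, and all its other terms have degree at most $k-g$. Let $\|Q\|$ be the sum of the absolute values of its coefficients.
\end{definition}

\begin{proposition}\label{prop:poly}
Let $Q$ be $g$-separated of degree $k$, let $p\ge1$, and let $N\ge k(3\|Q\|)^{p+1}$. Suppose that either
\begin{enumerate}
\item[(a)] $Q$ is monic and $d=p$, or
\item[(b)] $(\zeta-1)^2$ divides $Q$ and $d=p-1$.
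\end{enumerate}
Then there is a twin pair in general position, with $p$ parameters, $N$ points and gap at least $g-p$, such that
\[
|\delta_T(z)|\le z^N|Q(z)|\qquad\text{for all } z>1 \text{ and } |T|\le d .
\]
\end{proposition}

\begin{proof}
Split each non-constant term of $Q$ into terms with coefficient $\pm1$. Since $Q(1)=0$, we get
\[
Q(z)=\sum_{\alpha\in A}s_\alpha w_\alpha,\qquad w_\alpha=z^{k_\alpha}-1,\quad s_\alpha=\pm1,\quad 1\le k_\alpha\le k,\quad|A|\le\|Q\| .
\]
A \emph{cluster} is a set of coincident intervals. The non-empty subsets $S$ of a cluster of size $k_\alpha$ have total weight $\sum\lambda^{|S|}=w_\alpha$.

\emph{One parameter, case (a).} Exactly one index $*$ has $k_*=k$, and $s_*=1$. For each $\alpha$ take two clusters $L_\alpha,R_\alpha$, each of $k_\alpha$ long intervals. For each ordered pair $(\alpha,\beta)\ne(*,*)$ take clusters $l_{\alpha\beta}$ and $r_{\alpha\beta}$ of short intervals, of sizes $k_\beta$ and $k_\alpha$ respectively. These two short clusters have two possible placements:
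\begin{itemize}
\item \emph{attached}, with $l_{\alpha\beta}$ inside $L_\alpha$ and $r_{\alpha\beta}$ inside $R_\beta$;
\item \emph{detached}, coinciding with each other away from all other clusters.
\end{itemize}
If $s_\alpha s_\beta=1$, they are attached in the first instance and detached in the second. If $s_\alpha s_\beta=-1$, we do the opposite. In the first instance only, $L_*$ and $R_*$ overlap near their ends. No other clusters meet.

A point of $l_{\alpha\beta}$ or $r_{\alpha\beta}$ has $Z_i=z^{k_\alpha+k_\beta-1}$ in either placement, so $\delta_{\{i\}}=0$. For a point of $L_\alpha$ or $R_\alpha$,
\[
\delta_{\{i\}}=z^{k_\alpha-1}\sum_\beta s_\alpha s_\beta w_\beta=s_\alpha z^{k_\alpha-1}Q(z).
\]
The feasible sets that meet two clusters contribute $2w_\alpha w_\beta$ for an attached placement, $w_\alpha w_\beta$ for a detached one, and $w_*^2$ for the overlap. Hence
\[
\delta_\emptyset=\sum_{\alpha,\beta}s_\alpha s_\beta w_\alpha w_\beta=Q(z)^2 .
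\]
Finally, $\omega=2k$ and $\omega'\le2k-g$.

\emph{One parameter, case (b).} Take a group of $k_\alpha$ unit intervals for each $\alpha$. In the first instance the groups with $s_\alpha=1$ form clusters. In the second, those with $s_\alpha=-1$ do. No other intervals meet. Since $\sum s_\alpha k_\alpha$ is the derivative of $Q$ at $1$,
\[
\delta_\emptyset=\sum_\alpha s_\alpha(w_\alpha-k_\alpha\lambda)=Q(z).
\]
That derivative is zero, so some $s_\alpha$ is negative. Thus $\omega=k$ and $\omega'\le k-g$.

In both cases the number of points $n_1$ satisfies $k\le n_1\le4k\|Q\|^2$. Also $|Q(z)|\le\sum w_\alpha\le z^{n_1}$. So $|\delta_T|\le z^{n_1}|Q(z)|$ holds for $|T|\le1$ in case (a), and for $T=\emptyset$ in case (b).

\emph{Adding parameters.} Apply Lemma \ref{lem:lift} $p-1$ times. When the current pair has $n$ points, split $\zeta^nQ(\zeta)$ into signed terms as above. Let $J^+$ and $J^-$ consist of disjoint clusters, one for each positive and each negative term respectively. This switch has
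\[
e_\emptyset=z^nQ(z),\qquad\omega^+=n+k,\qquad\omega^-\le n+k-g .
\]
The gap therefore stays at least $g$. The number of points grows to at most $n+\|Q\|(n+k)\le3\|Q\|n$, so it ends at most $k(3\|Q\|)^{p+1}\le N$.

By Lemma \ref{lem:lift}(b), each $\delta_T$ is a product with one factor for the initial pair and one for each switch. The factor of a part with $m$ points has absolute value at most $z^m$. If $|T|\le d$, then either $T$ misses a switch, or it has at most $d-p+1$ points in the initial pair. The corresponding factor is then at most $z^m|Q(z)|$ in absolute value. This proves the inequality.

To reach exactly $N$ points, add points with $a_i=0$ and $y_i=y'_i=2$. They belong to no feasible set, so the twin property, the gap and the inequality are preserved. Finish with Lemma \ref{lem:gp}.
\end{proof}

\section{Results}
\label{sec:results}

\subsection{The Exact Degree for Every Bias}

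Let $d^*(p,q)$ be the least $d\ge0$ such that, for every $N$, any two instances with $N$ points and $p$ parameters that agree to degree $d$ at bias $q$ have $\omega=\omega'$.

\begin{theorem}\label{thm:degree}
For every $p\ge1$ and $q\in(0,1)$,
\[
d^*(p,q)=\begin{cases}
p+1,&\text{if $1/(1-q)$ is an algebraic integer,}\\
p,&\text{if $1/(1-q)$ is algebraic but not an algebraic integer,}\\
0,&\text{if $1/(1-q)$ is transcendental.}
\end{cases}
\]
The same holds if the two instances must have the same rows and be in general position. In particular, $d^*(p,1/2)=p+1$.
\end{theorem}

\begin{proof}
The upper bounds are parts (a), (d) and (c) of Proposition \ref{prop:upper}.

For the lower bounds, let $z$ be algebraic and put $g=p+1$. Choose an integer polynomial $M$ with positive leading coefficient and $M(z^g)=0$. If $z$ is an algebraic integer, so is $z^g$, and we take $M$ monic. The polynomial
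\[
Q(\zeta)=(\zeta^g-1)^2M(\zeta^g)
\]
is $g$-separated and vanishes at $z$. By Proposition \ref{prop:poly} and Lemma \ref{lem:count}, there is a pair with gap at least $1$ that agrees to degree $p-1$. If $M$ is monic, there is one that agrees to degree $p$.
\end{proof}

\subsection{The Uncertainty under the Uniform Measure}

Let $\Gamma(p,d,N)$ be the largest value of $\omega-\omega'$ for two instances with $p$ parameters, on a common set of at most $N$ points, that agree to degree $d$ at $q=1/2$. General position is not required in this definition.

\begin{theorem}\label{thm:uniform}
Fix $p\ge1$. For $d\ge p+1$ we have $\Gamma(p,d,N)=0$. For $1\le d\le p$ and large $N$,
\[
\lfloor p/d\rfloor\,(\log_2N-\log_2\log_2N)-O_p(1)\ \le\ \Gamma(p,d,N)\ \le\ \Gamma(p,0,N)\ \le\ p\log_2N .
\]
In particular, $\Gamma(p,1,N)$ and $\Gamma(p,0,N)$ both equal $(p-o(1))\log_2N$. For $d=p$, the lower bound also holds in general position.
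\end{theorem}

\begin{proof}
The upper bounds follow from parts (a) and (b) of Proposition \ref{prop:upper}.

Start with the pair of Lemma \ref{lem:stars}. Lift it $d-1$ times, using the window switch with $g=k-3$ and with $r$ equal to the current number of points. By \eqref{eq:switch}, each lift multiplies the number of points by at most $4$. By Lemma \ref{lem:lift}, the resulting pair has $d$ parameters, agrees to degree $d$, and has gap at least $k-3$.

Put $\lfloor p/d\rfloor$ copies of this pair on disjoint blocks of coordinates of $\R^p$. A set is feasible exactly when its part in each copy is feasible. So the optima add and the numbers $Z_T$ multiply. The two instances agree to degree $d$, their optima differ by at least $\lfloor p/d\rfloor(k-3)$, and they have at most $7p4^pk2^k$ points. The largest even $k$ for which this is at most $N$ satisfies $k\ge\log_2N-\log_2\log_2N-O_p(1)$.

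For $d=p$ there is a single copy, so Lemma \ref{lem:gp} applies.
\end{proof}

\subsection{Line Fitting and Hyperplane Fitting}

A logarithmic uncertainty in the size of the optimum can go with an almost complete change in which points are inliers.

\begin{theorem}\label{thm:line}
Fix $p\ge2$ and $\beta>0$. For infinitely many $N$ there are two hyperplane fitting instances with $p$ parameters and $N$ points, having the same rows and in general position, such that:
\begin{enumerate}
\item[(a)] they agree to degree $p$ at $q=1/2$;
\item[(b)] $\omega-\omega'\ge\frac15\log_2N-O_{p,\beta}(1)$;
\item[(c)] both optima have size at least $(\frac12-\beta)N$, and every MaxCon solution of one shares at most $\beta N$ points with every MaxCon solution of the other.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the pair of Lemma \ref{lem:unit} for a large $b$, and put $G=b-3$. Lift it $p-2$ times, using the window switch with $g=G$ and with $r$ equal to the current number of points. This gives a hyperplane fitting pair on a set $V$, with $2^b\le|V|=O_p(2^{5b})$. It has $p-1$ parameters, agrees to degree $p-1$, and has optima $\omega_0,\omega'_0$ with $\omega_0-\omega_0'\ge G$.

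Lift once more, using the window switch with $g=G-p-1$ and $r=K|V|$, where $K$ is a large integer depending only on $\beta$. Then apply Lemma \ref{lem:gp}. We obtain (a), and the gap is at least $G-2p-1$. By \eqref{eq:switch},
\[
2K|V|\le N\le(2K+3)|V|=O_{p,\beta}(2^{5b}),
\]
which proves (b). Both optima exceed $r$, and $r\ge KN/(2K+3)$.

To bound the overlap, consider the pair just before Lemma \ref{lem:gp} is applied. In the first instance the optimum is at least $\omega_0+\omega^+$, while a feasible set meeting $J^-$ has size at most
\[
\omega'_0+\omega^-<\omega_0+\omega^+-p .
\]
In the second the optimum is at least $\omega_0+\omega^-$, while a feasible set meeting $J^+$ has size at most
\[
\omega'_0+\omega^+\le\omega_0+\omega^--p-1 .
\]
Lemma \ref{lem:gp} adds at most $p$ points to any feasible set. So afterwards a MaxCon solution of the first instance has at most $p$ points in $J^-$, and one of the second has at most $p$ points in $J^+$. They share at most $|V|+2p\le N/K$ points. This proves (c) for $K$ large enough.
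\end{proof}

\subsection{Sampling near the Bottom of the Cube}

The experiments of \cite{suter} use $q=(p+3)/N$. For $N>2(p+3)$ the number $z$ is a rational strictly between $1$ and $2$, so by Theorem \ref{thm:degree} the exact coefficients of degree at most $p$ determine $\omega$. They do so for an arithmetic reason that does not survive small errors.

\begin{theorem}\label{thm:sparse}
Fix $p\ge1$ and $\kappa,C>0$, and let $q=\kappa/N$. There is $c=c(p,\kappa,C)>0$ such that, for every large $N$, some two instances with $p$ parameters and $N$ points, having the same rows and in general position, satisfy
\[
\omega-\omega'\ge cN\qquad\text{and}\qquad|\hat f_q(T)-\hat f'_q(T)|\le N^{-C}\quad\text{for all }|T|\le p .
\]
In contrast, any two instances with $f\ne f'$ differ by $\Omega_{p,\kappa}(N^{-(p+1)/2})$ in some coefficient of degree at most $p+1$.
\end{theorem}

\begin{proof}
The last sentence is Proposition \ref{prop:upper}(a). For the rest, we construct a monic polynomial of bounded norm that nearly vanishes at $z$.

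Let $J=\lceil2C\rceil$. Choose $\gamma>0$ with $\gamma\kappa\le1/2$ and $2\gamma(3\cdot2^{J+3})^{p+1}\le1$. Put
\[
g=\lfloor\gamma N\rfloor,\qquad h=\lfloor\sqrt N\rfloor,\qquad\sigma=z^h-1 .
\]
For large $N$ we have $z^g\le2$, $\lambda=\Theta(1/N)$ and $h\lambda\le\sigma=O(N^{-1/2})$.

Start with $R_0=(z^g-1)^2$. For $j=0,\dots,J$, let $t_j\ge0$ be the largest integer with $(z^{t_j}-1)\sigma^j\le R_j$, and put $R_{j+1}=R_j-(z^{t_j}-1)\sigma^j$. By maximality,
\[
0\le R_{j+1}<z^{t_j}\lambda\sigma^j .
\]
We claim that $t_j+jh\le g$ for each $j$. For $j=0$ this follows from $R_0\le z^g-1$. If it holds for $j-1$, then $z^{t_{j-1}}\le2$, and so
\[
t_j\lambda\le z^{t_j}-1\le R_j/\sigma^j\le2\lambda/\sigma\le2/h .
\]
Hence $t_j+jh=O(\sqrt N)$, which proves the claim for large $N$.

Now define
\[
Q(\zeta)=(\zeta^g-1)^2-\sum_{j=0}^J(\zeta^{t_j}-1)(\zeta^h-1)^j .
\]
By the claim, $Q$ is monic of degree $2g$ and is $g$-separated. Also $\|Q\|\le2^{J+3}$, and
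\[
0\le Q(z)=R_{J+1}\le2\lambda\sigma^J=O(N^{-1-C}).
\]
The choice of $\gamma$ lets us apply Proposition \ref{prop:poly}(a) with exactly $N$ points. The gap is at least $g-p\ge\gamma N/2$. Since $z^N=O(1)$, Lemma \ref{lem:count} bounds the differences of the coefficients by $O(N^{-1-C})$, which is at most $N^{-C}$ for large $N$.
\end{proof}

\section{Conclusion}

In the ideal single structure case of \cite{suter}, influences determine the MaxCon solution. For linear regression without that assumption, we have shown the following.
\begin{enumerate}
\item Under the uniform measure, determining the size of the optimum requires degree $p+1$, the degree that already determines the whole function. This holds for line fitting and for data in general position.
\item Below that degree, the worst-case uncertainty is $\Theta(\log N)$ for fixed $p$. For influences, over all instances, its leading constant is the same as for the mean alone.
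\item At the bias $(p+3)/N$ and any fixed polynomial accuracy, the degrees up to $p$ leave an uncertainty linear in $N$.
\end{enumerate}
We have not found the leading constant of $\Gamma(p,d,N)$ for $2\le d\le p$. Theorem \ref{thm:uniform} places it between $\lfloor p/d\rfloor$ and $p$.

\begin{thebibliography}{99}

\bibitem{suter} D. Suter, R. Tennakoon, E. Zhang, T.-J. Chin and A. Bab-Hadiashar, ``Monotone Boolean functions, feasibility/infeasibility, LP-type problems and MaxCon,'' arXiv:2005.05490, 2020.

\bibitem{tennakoon} R. Tennakoon, D. Suter, E. Zhang, T.-J. Chin and A. Bab-Hadiashar, ``Consensus maximisation using influences of monotone Boolean functions,'' in \emph{CVPR}, 2021. arXiv:2103.04200.

\bibitem{zhang} E. Zhang, D. Suter, R. Tennakoon, T.-J. Chin, A. Bab-Hadiashar, G. Truong and S. Z. Gilani, ``Maximum consensus by weighted influences of monotone Boolean functions,'' in \emph{CVPR}, 2022.

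\bibitem{quantum} T.-J. Chin, D. Suter, S.-F. Ch'ng and J. Quach, ``Quantum robust fitting,'' arXiv:2006.06986, 2020.

\bibitem{chow} C. K. Chow, ``On the characterization of threshold functions,'' in \emph{Symposium on Switching Circuit Theory and Logical Design}, pp.~34--38, 1961.

\bibitem{bruck} J. Bruck, ``Harmonic analysis of polynomial threshold functions,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~3, pp.~168--177, 1990.

\bibitem{dk} I. Diakonikolas and D. M. Kane, ``Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications),'' arXiv:1811.03491, 2018.

\bibitem{vershynin} R. Vershynin, ``Are most Boolean functions determined by low frequencies?,'' arXiv:2401.13143, 2024.

\bibitem{graver} J. E. Graver and W. B. Jurkat, ``The module structure of integral designs,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~15, pp.~75--90, 1973.

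\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{msw} J. Matou\v{s}ek, M. Sharir and E. Welzl, ``A subexponential bound for linear programming,'' \emph{Algorithmica}, vol.~16, pp.~498--516, 1996.

\bibitem{wegner} G. Wegner, ``$d$-collapsing and nerves of families of convex sets,'' \emph{Archiv der Mathematik}, vol.~26, pp.~317--321, 1975.

\end{thebibliography}

\end{document}
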